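\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Selection Functions for Recursive \\ Separable Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recursive algorithms of Gillis and Vavasis for separable nonnegative matrix factorization repeatedly extract the column maximizing a convex function and project it out. We determine how much can be gained by choosing this function well. Consider an $m$-by-$n$ matrix with factorization rank $r$, conditioning $\kappa$ and a small noise level $\epsilon$. Among deterministic choices, the Euclidean norm is exactly minimax optimal, so the error $\kappa^2\epsilon$ cannot be improved. Among random choices, the best worst-case expected error is, for $n\ge r^2$,
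\[
\Theta\Big(\kappa\epsilon\,\min\big\{\kappa,\; r\sqrt{\min\{m,\ln n\}}\big\}\Big).
\]
The lower bound holds for all quasiconvex functions, even when they are redrawn at each step and adapted to the columns already extracted. It is attained by adding the absolute value of a random linear form to the Euclidean norm. The same rule achieves the optimal trade-off between error and failure probability, and tolerates a noise level independent of $\kappa$.
\end{abstract}

\section{Introduction}

In hyperspectral unmixing, a spectrum with $m$ bands is recorded at each of $n$ pixels, and one looks for the spectra of the $r$ materials in the scene. When spectra mix linearly, the data matrix has the form
\[
X=WH+N .
\]
The columns of $W$, which we call vertices, are the unknown spectra. The columns of $H\ge0$ hold the proportions and sum to at most one, and $N$ is the noise. If every material fills some pixel on its own, then $H$ contains the identity matrix, and $W$ can be estimated by $r$ well-chosen columns of $X$. This is separable nonnegative matrix factorization (NMF).

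Gillis and Vavasis \cite{GV14} analyzed a family of algorithms for this problem, indexed by a \emph{selection function} $f$. Each step extracts the column maximizing $f$ and projects the data onto its orthogonal complement. Let $\sigma$ be the smallest singular value of $W$, let $K$ and $\epsilon$ be the largest column norms of $W$ and $N$, and let $\kappa=K/\sigma$. Suppose that $f$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient and has its minimum $f(0)=0$. They proved \cite[Theorem 3]{GV14} that the vertices are recovered up to the error
\begin{equation}\label{eq:GV}
\bar\epsilon=\Big(1+80\kappa^2\frac L\mu\Big)\epsilon,
\qquad\text{provided that}\qquad
\bar\epsilon<\sigma\min\Big\{\frac1{2\sqrt{r-1}},\frac14\sqrt{\frac\mu L}\Big\}.
\end{equation}
This bound is smallest for $f(x)=\|x\|_2^2$, which gives the successive projection algorithm (SPA) \cite{MC01}. They recommend SPA for this reason, and leave the choice of $f$ as a question for further research.

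A comparison of upper bounds does not rule out that another function, inside or outside this family, is much more accurate. In this paper, we find the best accuracy that a choice of selection functions can achieve. The choice may use the dimensions, the noise level, the conditioning, the columns extracted so far, and randomness.

\subsection{Previous Work}

Three lines of work are close to ours.
\begin{itemize}
\item \emph{Tightness for SPA.} Barbarino and Gillis \cite[Theorem 7]{BG25} proved that the error $\kappa^2\epsilon$ is attained by SPA when $r\ge3$, already at its second step. Their examples concern the Euclidean norm. We follow them in building the loss from three vertices and one projection.

\item \emph{Random selection functions.} Vertex component analysis (VCA) \cite{ND05} selects with random linear forms. It can fail under arbitrarily small noise \cite{GV14}. On the other hand, Nadisic, Gillis and Kervazo \cite{NGK23} observed that a theorem of Bhattacharyya and Kannan \cite{BK20} applies to VCA. It gives the error $O(r^4\kappa\|N\|_2)$ with probability $1-O(r^{-3/2})$, under a noise condition involving $r^9$ and the squared conditioning. It is therefore known that randomness can yield an error linear in $\kappa$. Vu Thanh, Nadisic and Gillis \cite{VNG22} proposed to interpolate between SPA and VCA with random quadratic functions, and our rule is another such interpolation. We know of no lower bound for general random selection functions. The lower bound of \cite{BKK23} is for a different model, in which a deterministic algorithm queries an approximate linear optimization oracle.

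\item \emph{Using the whole data matrix.} Preconditioning \cite{GV15,GM15} and post-processing \cite{A13} reduce the error to $O(\kappa\epsilon)$; see \cite[Section 2.2]{BG25}. These methods adapt the metric to all the data or revise earlier selections.
\end{itemize}

\subsection{Contribution and Outline of the Paper}

Let $s=\sqrt{\min\{m,\ln n\}}$. We prove the following results.
\begin{itemize}
\item No deterministic choice of convex selection functions has a smaller worst-case error than SPA. This holds for all values of the parameters and loses no constant factor (Theorem~\ref{th:det}).
\item For every random choice of quasiconvex selection functions and every $D\le c\min\{K,\kappa^2\epsilon\}$, some input causes an error at least $D$ with probability $\Omega(\min\{1,rs\kappa\epsilon/D\})$ (Theorem~\ref{th:low}).
\item This lower bound is sharp. The norm $\|x\|_2+|g^Tx|/s$, with a new Gaussian vector $g$ at each step, has expected error $O(rs\kappa\epsilon)$ at every noise level (Theorem~\ref{th:up}).
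\end{itemize}
Theorem~\ref{th:main} combines these bounds into the formula of the abstract. In particular, when $r$ and $\kappa$ are large, no choice of selection functions of this kind matches the error $O(\kappa\epsilon)$ of preconditioning.

The lower bounds have two limitations. They are proved in the model analyzed in \cite{GV14}, where $W$ may have negative entries, and they use this freedom. Theorem~\ref{th:low} also requires $m\ge4$ and $n\ge r^2$.

Section~\ref{sec:rules} defines selection rules and treats the deterministic ones. Sections~\ref{sec:low} and~\ref{sec:up} prove the lower and upper bounds for random rules, and Section~\ref{sec:comp} compares them.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and $a_j$ for the $j$th column of a matrix $A$. We set $K(A)=\max_j\|a_j\|$ and $\|A\|_1=\max_j\|a_j\|_1$, and $\sigma_{\min}(A)$ is the minimum of $\|Az\|$ over unit vectors $z$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line; constants with a subscript are fixed. A function is quasiconvex if its sublevel sets are convex.

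\section{Recursive Algorithms and Selection Rules}\label{sec:rules}

Algorithm~\ref{alg} is the algorithm of \cite{GV14}, except that the function may change between steps and that ties are broken by position.

\begin{algorithm}[ht]
\caption{Recursive algorithm with a selection rule}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A matrix $X$, a number $r'$ of columns to extract, and a selection rule.
\FOR{$k=1,\dots,r'$}
\STATE Let $P_k$ be the orthogonal projector onto $\{x_{j_1},\dots,x_{j_{k-1}}\}^\perp$.
\STATE Obtain a function $f_k:\R^m\to\R$ from the rule.
\STATE Among the indices not yet extracted, let $j_k$ be the first one maximizing $f_k(P_kx_j)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Separability and Quasiconvexity Assumptions}

Fix integers $3\le r\le\min\{m,n\}$ and real numbers $0<\sigma\le K$ and $\epsilon>0$. Let $\kappa=K/\sigma$, and note that $s^2\ge\ln r\ge1$.

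\begin{assumption}\label{as:inst}
The input is $X=WH+N$, where $W\in\R^{m\times r'}$ with $1\le r'\le r$, and
\[
\sigma_{\min}(W)\ge\sigma,\qquad K(W)\le K,\qquad K(N)\le\epsilon .
\]
The matrix $H\ge0$ has at most $n$ columns, satisfies $\|H\|_1\le1$, and contains every column of $I_{r'}$.
\end{assumption}

We call such a triple $(W,H,N)$ an \emph{instance}. As in \cite{GV14}, the error is
\[
\err=\min_\pi\max_{1\le k\le r'}\|x_{j_k}-w_{\pi(k)}\|,
\]
where $\pi$ ranges over permutations. It never exceeds $2K+\epsilon$.

\begin{assumption}\label{as:rule}
Each $f_k$ is quasiconvex. The value $f_k(x)$ is a measurable function of $x$, of the extracted columns $x_{j_1},\dots,x_{j_{k-1}}$, and of a random seed independent of the instance.
\end{assumption}

A \emph{rule} is any way of producing such functions. It may depend on $m,n,r,\sigma,K$ and $\epsilon$, while $r'$ only tells the algorithm when to stop. A rule is deterministic if it ignores the seed. Rules include all the functions of \cite{GV14}, all norms, and random linear or convex quadratic functions.

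\subsection{Deterministic Rules}

\begin{theorem}\label{th:det}
Consider a deterministic rule whose functions are continuous. For every matrix $X$, one can reorder the columns and find an orthogonal matrix $Q$ such that the rule extracts from $QX$ the images of the columns that SPA extracts from $X$. Consequently, the worst-case error of the rule over all instances is at least that of SPA.
\end{theorem}

\begin{proof}
Reorder the columns so that SPA extracts $x_1,x_2,\dots$ in this order, and let $P_k$ be its projectors. With $\rho_k=\|P_kx_k\|$, we have $\|P_kx_j\|\le\rho_k$ for all $j$.

We construct orthogonal matrices $Q_0=I,Q_1,\dots$ with the following property: if an orthogonal matrix $Q$ agrees with $Q_k$ on $x_1,\dots,x_k$, then the first $k$ steps of the rule on $QX$ extract the indices $1,\dots,k$.

Suppose that $Q_{k-1}$ is given. The vectors $Q_{k-1}x_1,\dots,Q_{k-1}x_{k-1}$ determine $f_k$. Let $B$ be the ball of radius $\rho_k$ centered at zero in their orthogonal complement. By continuity and quasiconvexity, $f_k$ has a maximizer $y$ over $B$ with $\|y\|=\rho_k$. Choose $Q_k$ to agree with $Q_{k-1}$ on $x_1,\dots,x_{k-1}$ and to map $P_kx_k$ to $y$. If $Q$ agrees with $Q_k$ on $x_1,\dots,x_k$, the residuals at step $k$ are the vectors $QP_kx_j$. They all lie in $B$, and the $k$th one is $y$. Hence index $k$ is extracted.

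Reordering and rotating preserve Assumption~\ref{as:inst} and all distances, which gives the last claim.
\end{proof}

\begin{remark}[$\ell_p$-norms]\label{rem:lp}
Other natural choices can be much worse than SPA. Let $f=\|\cdot\|_p$ with $2<p<\infty$. For $a\ge1$, $\epsilon\le a^{1-p}$ and $\delta=\epsilon a^{p-1}/4$, take
\[
W=\begin{pmatrix}0&a&a\\0&1&-1\\4a&a&-a\end{pmatrix},\qquad
X=\big[\,W,\ (1-\delta)w_2+\delta w_3+(\epsilon,0,0)^T\,\big].
\]
Solving $Wz=y$ gives $\|z\|\le\|y\|$, so we may take $\sigma=1$ and $\kappa=4a$. The first step extracts $w_1$. The second extracts the fourth column, because
\[
(a+\epsilon)^p+(1-2\delta)^p\ge a^p+pa^{p-1}\epsilon+1-2p\delta>a^p+1 .
\]
Comparing third coordinates gives $\err\ge2\delta a=\frac12(\kappa/4)^p\epsilon$. Thus the bound $O(\kappa^2\epsilon)$ does not extend to $p>2$, contrary to what is stated in \cite[Section 4.3]{GV14}. The reason is that $\|\cdot\|_p^2$ is not strongly convex near the coordinate axes.
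\end{remark}

\section{Lower Bound for Random Rules}\label{sec:low}

The rotation in Theorem~\ref{th:det} depends on the functions, so it cannot be used against a random rule. Following Yao's principle \cite{Yao77}, we use a random instance instead. It is made of $\Omega(r)$ blocks, each of which gives the rule an opportunity to fail.

Until Theorem~\ref{th:low}, we assume that $m\ge4$, $n\ge r^2$ and
\begin{equation}\label{eq:D}
\epsilon<D\le c_0\min\{K,\kappa^2\epsilon\},
\end{equation}
where $c_0\le1/3600$ will be fixed below. This implies $\kappa\ge c_0^{-1/2}\ge60$.

\subsection{Construction of the Instance}

Let $q=\max\{1,\lfloor r/6\rfloor\}$, $\ell=\lfloor\sqrt n\rfloor$ and $d=m-3(q-1)$. Then
\[
r/12\le q\le r/3,\qquad \ell\ge n^{1/3},\qquad d-2\ge\max\{2,m/2\}.
\]
Define $\alpha\in(0,\pi/2]$ by $\sin\alpha=60/\kappa$. Given orthonormal vectors $u,a,v$ and unit vectors $\xi_1,\dots,\xi_\ell$, let $b=a\cos\alpha+v\sin\alpha$. The associated \emph{block} consists of three vertices
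\[
w=Ku,\qquad w'=\frac K{20}a,\qquad w''=\frac K{20}b+\frac K2u,
\]
and $2\ell$ \emph{decoys}
\begin{equation}\label{eq:decoy}
w'+\frac{12D}\kappa v+2Du\pm\frac\epsilon2\xi_j,\qquad 1\le j\le\ell .
\end{equation}
Its columns are listed in the order $w$, decoys, $w'$, $w''$. The vertices $w'$ and $w''$ are far apart, but they come within $O(\sigma)$ of each other once $w$ is projected out.

The matrix $X$ is the concatenation of $q$ blocks. The $q$ triples $(u,a,v)$ together form a uniformly random orthonormal family in $\R^m$. All the vectors $\xi_j$ are uniform on the unit sphere of $\R^m$, independently of each other and of the triples.

\begin{lemma}\label{lem:valid}
The matrix $X$ satisfies Assumption~\ref{as:inst}, and each decoy is at distance at least $D$ from each vertex. The same holds if one block is replaced by its vertex $w$ alone.
\end{lemma}

\begin{proof}
There are $3q\le r$ vertices, all of norm at most $K$, and $q(3+2\ell)\le r\sqrt n\le n$ columns. Let $y=z_1w+z_2w'+z_3w''$ be a unit vector. Taking its components along $v$, $a$ and $u$ gives in turn
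\[
|z_3|\le\frac1{3\sigma},\qquad |z_2|\le\frac{20}K+|z_3|\le\frac2{3\sigma},\qquad |z_1|\le\frac1K+\frac{|z_3|}2\le\frac1{2\sigma}.
\]
Hence $\|z\|\le1/\sigma$. Vertices of different blocks are orthogonal, so $\sigma_{\min}(W)\ge\sigma$.

With $\tau=4D/K\le1/2$, the decoy \eqref{eq:decoy} equals $(1-\tau)w'+\tau w''$ plus the noise
\[
\frac{K\tau}{20}(1-\cos\alpha)\,a\pm\frac\epsilon2\xi_j .
\]
Since $1-\cos\alpha\le\sin^2\alpha$, this noise has norm at most $720D/\kappa^2+\epsilon/2\le\epsilon$. Finally, the $u$-component of the decoy is within $\epsilon/2<D$ of $2D$, while that of any vertex is $0$, $K/2$ or $K$.
\end{proof}

\subsection{Analysis of a Single Block}

After $w$ is projected out, $w'$ scores at least as high as $w''$ half of the time, by symmetry. We first show that some decoy scores at least as high as $w'$ more than half of the time, so that the two events must overlap.

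\begin{lemma}\label{lem:half}
There is an absolute constant $c_1>0$ with the following property. Let $F:\R^m\to\R$ be measurable and quasiconvex, and let $y\in\R^m$. Let $v$ be uniform on the unit sphere of a subspace of dimension $d-2$, and let $\xi_1,\dots,\xi_\ell$ be uniform on the unit sphere of $\R^m$, all independent. Then
\[
\Prob\Big(\max_{j,\pm}F\big(y+\tfrac{12D}\kappa v\pm\tfrac\epsilon2\xi_j\big)\ge F(y)\Big)\ge\frac12+p_0,
\qquad p_0=c_1\min\Big\{1,\frac{s\kappa\epsilon}D\Big\}.
\]
\end{lemma}

\begin{proof}
The set $\{x:F(x)<F(y)\}$ is convex and does not contain $y$. So there is a unit vector $\nu$ such that $\nu^T(x-y)>0$ implies $F(x)\ge F(y)$. Let $Z=\max_j|\nu^T\xi_j|$, which is positive almost surely. The event of the lemma holds when $\nu^Tv>-\kappa\epsilon Z/(24D)$. Since $v$ is symmetric and independent of $Z$, this has probability
\begin{equation}\label{eq:half}
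\frac12+\frac12\,\Prob\Big(|\nu^Tv|<\frac{\kappa\epsilon Z}{24D}\Big).
\end{equation}

Write $\xi_j=G_j/\|G_j\|$ with $G_j$ standard Gaussian. With probability at least $1/2$, we have $\max_j|\nu^TG_j|\ge c\sqrt{\ln\ell}$. The component of the maximizing $G_j$ orthogonal to $\nu$ is independent of this event, and has norm at most $\sqrt{2m}$ with probability at least $1/2$. Since $\ln\ell\ge\frac13\ln n$, we obtain $\Prob(Z\ge cs/\sqrt m)\ge1/4$.

In the same way, $|\nu^Tv|\le|\zeta|/\|G\|$, where $\zeta$ is a standard Gaussian variable and $G$ is an independent standard Gaussian vector of dimension $d-3\ge m/4$. We have $\|G\|\ge c\sqrt m$ with probability at least $1/2$. Hence $\Prob(|\nu^Tv|<x)\ge c\min\{1,x\sqrt m\}$ for all $x>0$. Inserting both estimates in \eqref{eq:half} proves the lemma.
\end{proof}

We also need $w$ to be extracted before $w'$ and $w''$. This event has constant probability, but conditioning on it could remove an overlap of size $p_0$. The next lemma will let us replace it by a slowly varying weight.

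\begin{lemma}\label{lem:gauge}
Let $S$ be a Euclidean space of dimension $d\ge4$, and let $\Omega\subseteq S$ be a convex set containing at least $9/10$ of the unit sphere, in measure. There is a seminorm $\|\cdot\|_\Omega$ on $S$ such that $\|x\|_\Omega<1$ implies $x\in\Omega$, and whose mean over the unit sphere of any linear hyperplane of $S$ is at most $3$.
\end{lemma}

\begin{proof}
The symmetric convex set $A=\Omega\cap(-\Omega)$ contains $4/5$ of the sphere, and therefore $4/5$ of the unit ball. Let $\|\cdot\|_\Omega$ be its gauge. Borell's lemma \cite{B74} states that, if a symmetric convex set $A$ has measure $\vartheta>1/2$ under a log-concave probability measure, then for $t\ge1$ the complement of $tA$ has measure at most $\vartheta((1-\vartheta)/\vartheta)^{(t+1)/2}$. For the uniform measure on the ball, this is at most $2^{-t-1}$. The mean of $\|\cdot\|_\Omega$ is thus at most $1+\int_1^\infty2^{-t-1}dt\le3/2$ on the ball, and at most $\frac32(1+1/d)\le2$ on the sphere.

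Let $\Pi$ be the projector onto a hyperplane, and let $x$ be uniform on the sphere. The point $\Pi x$ is the midpoint of $x$ and its mirror image, so $\E\|\Pi x\|_\Omega\le2$. The direction of $\Pi x$ is uniform and independent of its length, and $\E\|\Pi x\|\ge\E\|\Pi x\|^2=1-1/d\ge3/4$. The required mean is therefore at most $8/3$.
\end{proof}

By \eqref{eq:D}, we have $p_0\kappa\ge c_1\min\{\kappa,\kappa^2\epsilon/D\}\ge c_1c_0^{-1/2}$. We now fix $c_0$ so small that $p_0\ge60/\kappa$.

\begin{lemma}\label{lem:block}
Let $S\subseteq\R^m$ be a subspace of dimension $d$, and let $u\in S$ be a unit vector. Let $F_1$ and $F_2$ be measurable quasiconvex functions on $\R^m$ such that
\begin{itemize}
\item the set $\Omega=\{x\in S:F_1(Kx)\le F_1(Ku)\}$ contains at least $9/10$ of the unit sphere of $S$;
\item $F_2(x+tu)=F_2(x)$ for all $x\in\R^m$ and $t\in\R$.
\end{itemize}
Build a block from $u$, a uniformly random orthonormal pair $(a,v)$ in $S\cap u^\perp$, and independent uniform unit vectors $\xi_j\in\R^m$. With probability at least $p_0/4$,
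\begin{equation}\label{eq:trap}
\max\{F_1(w'),F_1(w'')\}\le F_1(w)
\quad\text{and}\quad
F_2(w'')\le F_2(w')\le F_2(z)\ \text{ for some decoy }z .
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega(x)=\max\{0,1-\|x\|_\Omega/10\}$ and $\omega_0=\min\{\omega(a),\omega(b)\}\in[0,1]$. If $\omega_0>0$, then $a/20$ and $b/10$ belong to $\Omega$. Since $u\in\Omega$, so does $b/20+u/2$, and the first part of \eqref{eq:trap} holds.

The directions of $a$ and of $a-b$ are uniform in $S\cap u^\perp$, and $\|a-b\|\le\sqrt2\sin\alpha$. By Lemma~\ref{lem:gauge},
\[
\E\,\omega(a)\ge\frac12,\qquad \E|\omega(a)-\omega(b)|\le\frac3{10}\|a-b\|\le\frac{60}\kappa .
\]

Let $\mathcal B$ be the event $F_2(w'')\le F_2(w')$, that is, $F_2(Kb/20)\le F_2(Ka/20)$. The pairs $(a,b)$ and $(b,a)$ have the same law, so
\[
\E[\omega_0\one_{\mathcal B}]\ge\frac12\E\,\omega_0=\frac12\E\,\omega(a)-\frac14\E|\omega(a)-\omega(b)|\ge\frac12\E\,\omega(a)-\frac{15}\kappa .
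\]
Let $\mathcal Z$ be the event that $F_2(z)\ge F_2(w')$ for some decoy $z$. Since $F_2$ ignores the term $2Du$ in \eqref{eq:decoy}, Lemma~\ref{lem:half} gives $\Prob(\mathcal Z^c\mid a)\le\frac12-p_0$. The probability of \eqref{eq:trap} is therefore at least
\[
\E[\omega_0\one_{\mathcal B}\one_{\mathcal Z}]
\ge\E[\omega_0\one_{\mathcal B}]-\E[\omega(a)\one_{\mathcal Z^c}]
\ge p_0\,\E\,\omega(a)-\frac{15}\kappa\ge\frac{p_0}4 .\qedhere
\]
\end{proof}

\subsection{Lower Bound for Algorithm~\ref{alg}}

The rule may visit the blocks in any order and adapt to what it has seen. The next lemma shows that, from the point of view of one block, all of this amounts to a single quasiconvex function. For the analysis, we let the algorithm run until every column is extracted, using the Euclidean norm after step $r$.

\begin{lemma}\label{lem:prio}
Fix the seed, a list $Y$ of columns, a position in this list, and an integer $0\le k_0\le|Y|$. There is a quasiconvex function $F$, depending measurably on these data, with the following properties.
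\begin{enumerate}
\item[(a)] Suppose that new columns are inserted at the given position, and that none of them is extracted in the first $k_0$ steps. Then the first new column to be extracted is the earliest maximizer of $F$ among the new columns.
\item[(b)] The value $F(x)$ does not change when we add to $x$ a multiple of a column extracted in the first $k_0$ steps of the run on $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The run on $Y$ defines $f_k$ and $P_k$ for $k\le|Y|+1$. For $k\le|Y|$, let $t_k$ be the score of the column it selects at step $k$. Say that $x$ \emph{wins} at step $k$ if, placed at the given position, it would be preferred to that column. This means $f_k(P_kx)>t_k$ or $f_k(P_kx)\ge t_k$, according to their relative position. By convention, every $x$ wins at step $|Y|+1$. At each step, the points that do not win form a convex set.

Let $k(x)$ be the first step after $k_0$ at which $x$ wins, and set
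\[
F(x)=-4k(x)+\arctan f_{k(x)}(P_{k(x)}x).
\]
Fix $y$ and let $k=k(y)$. Then $F(x)\le F(y)$ if and only if $x$ wins at none of the steps $k_0+1,\dots,k-1$ and $f_k(P_kx)\le f_k(P_ky)$. These conditions define a convex set, so $F$ is quasiconvex.

In the situation of (a), the new run follows the run on $Y$ until the first step after $k_0$ at which a new column wins. It then extracts the earliest new column of largest score, which is the earliest maximizer of $F$. Property (b) holds because $F$ only involves the projectors $P_k$ with $k>k_0$.
\end{proof}

\begin{theorem}\label{th:low}
Let $m\ge4$, $n\ge r^2$ and $0<D\le c_0\min\{K,\kappa^2\epsilon\}$. For every rule, there is an instance on which
\[
\Prob(\err\ge D)\ge c\,\min\Big\{1,\frac{rs\kappa\epsilon}D\Big\}.
\]
\end{theorem}

\begin{proof}
If $D\le\epsilon$, take a single vertex perturbed by noise of norm $\epsilon$. We may thus assume \eqref{eq:D}. Let $\eta$ be the supremum of $\Prob(\err\ge D)$ over all instances. Below, probabilities refer to both the seed and the random matrix $X$.

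Let $\mathcal E_i$ be the event that a decoy is extracted from $X$ in the first $3q$ steps, and that the first such decoy either belongs to block $i$, or is extracted when all the remaining vertices belong to block $i$. At least one vertex remains at that time, so each outcome lies in at most two of these events. By Lemma~\ref{lem:valid}, each of them implies $\err\ge D$. Hence
\begin{equation}\label{eq:sum}
\sum_{i=1}^q\Prob(\mathcal E_i)\le2\eta .
\end{equation}

Fix $i$, and let $w=Ku$, $w'$ and $w''$ be the vertices of block $i$. Let $Y$ be the matrix $X$ without this block, and let $Y^+$ be $X$ with the block replaced by $w$. Let $k_0$ be the step at which the run on $Y^+$ extracts $w$. We apply Lemma~\ref{lem:prio} twice:
\begin{itemize}
\item to $Y$, the position of block $i$ and the integer $0$, which gives $F_1$;
\item to $Y^+$, the position just after $w$ and the integer $k_0$, which gives $F_2$.
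\end{itemize}
Let $S$ be the orthogonal complement of the triples of the other blocks, and consider the following two events:
\begin{enumerate}
\item[(i)] the run on $Y^+$ extracts no decoy in its first $3q-2$ steps;
\item[(ii)] $F_1(Kx)\le F_1(Ku)$ for at least $9/10$ of the unit vectors $x\in S$.
\end{enumerate}
The matrix $Y^+$ is an instance with $3q-2$ vertices, so (i) fails with probability at most $\eta$. Given the seed and the other blocks, $F_1$ is fixed and $u$ is uniform on the unit sphere of $S$, so (ii) has probability at least $1/10$. Both events and both functions are determined by the seed, the other blocks and $u$. Conditionally on these, Lemma~\ref{lem:block} applies whenever (ii) holds. Therefore (i) and \eqref{eq:trap} hold together with probability at least $(1/10-\eta)p_0/4$.

We claim that (i) and \eqref{eq:trap} imply $\mathcal E_i$. The run on $X$ follows the run on $Y^+$ until the first step $k^*$ at which it extracts a column of block $i$ other than $w$. This column is a decoy, for the following reasons.
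\begin{itemize}
\item If $k^*\le k_0$, it is the earliest maximizer of $F_1$ in the block. By \eqref{eq:trap}, it is neither $w'$ nor $w''$, since $w$ is listed before them.
\item If $k^*>k_0$, it is the earliest maximizer of $F_2$ among the decoys, $w'$ and $w''$. By \eqref{eq:trap}, some decoy is a maximizer, and the decoys are listed first.
\end{itemize}
If $k^*\le3q-1$, then by (i) this is the first decoy of the run. Otherwise, the first $3q-2$ steps extract all the vertices of $Y^+$, and step $3q-1$ extracts a decoy while the only remaining vertices are $w'$ and $w''$. In both cases $\mathcal E_i$ holds.

By \eqref{eq:sum}, we get $2\eta\ge q(1/10-\eta)p_0/4$, and so $\eta\ge\min\{1/20,\,qp_0/160\}$. The result follows from $q\ge r/12$ and the definition of $p_0$.
\end{proof}

\section{A Rule Attaining the Lower Bound}\label{sec:up}

In this section, we analyze the rule
\begin{equation}\label{eq:rule}
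f_k(x)=\|x\|+\frac{|g_k^Tx|}s,\qquad g_1,g_2,\dots\ \text{independent standard Gaussian vectors in }\R^m .
\end{equation}
It does not use $r$, $\sigma$, $K$ or $\epsilon$, and each step costs one more product of $X^T$ with a vector than a step of SPA.

The norm penalizes mixtures of vertices whose residuals point in different directions. The random term separates the scores of vertices whose residuals are nearly parallel. To obtain the sharp dependence on $r$, we will show that each vertex needs this separation at short range only a bounded number of times during the whole run.

\subsection{Form of the Residual}

\begin{lemma}\label{lem:res}
Let $\sqrt r\,\epsilon\le\sigma/4$. Suppose that $k<r'$ columns have been extracted, and that there are distinct indices $p_1,\dots,p_k$ with $\sum_{l\le k}(1-H_{p_lj_l})^2\le1/64$. Let $P=P_{k+1}$, and let $V$ have the columns $v_i=Pw_i$ for $i\notin\{p_1,\dots,p_k\}$. Then $\sigma_{\min}(V)\ge\sigma/2$, and for all $j$,
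\begin{equation}\label{eq:form}
Px_j=V\beta_j+z_j,\qquad\|\beta_j\|_1\le1,\qquad\|z_j\|\le3\epsilon .
\end{equation}
Moreover, $1-H_{ij}\le2(1-|\beta_j(i)|)$ for each remaining index $i$, and each coordinate vector occurs as $\beta_j$ for a column not yet extracted.
\end{lemma}

\begin{proof}
Number the vertices so that $p_l=l$, and let $J=(j_1,\dots,j_k)$. Split $W=[W_1,W_2]$, $H(:,J)=[A;B]$ and $h_j=[h_j';h_j'']$ after the first $k$ vertices. Column $l$ of $[A-I;B]$ has $\ell_1$-norm at most $2(1-H_{lj_l})$. So the spectral norm and the norm $\|\cdot\|_1$ of this matrix are at most $1/4$. In particular, $\|A^{-1}\|_1\le2$ and $\|BA^{-1}\|_1\le1/2$.

From $PX(:,J)=0$ we get $PW_1=-(VB+PN(:,J))A^{-1}$. This gives \eqref{eq:form} with
\[
\beta_j=h_j''-BA^{-1}h_j',\qquad z_j=P\big(n_j-N(:,J)A^{-1}h_j'\big).
\]
We also have $|\beta_j(i)|\le H_{ij}+\frac12\|h'_j\|_1\le H_{ij}+\frac12(1-H_{ij})$. If $h_j$ is the coordinate vector of a remaining vertex, then column $j$ has not been extracted and $\beta_j=h_j''$.

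Finally, $\|Vy\|=\min_{y'}\|X(:,J)y'+W_2y\|$ for every $y$, so
\[
\sigma_{\min}(V)\ge\sigma_{\min}\big([X(:,J),W_2]\big)\ge\tfrac34\sigma-\sqrt r\,\epsilon\ge\sigma/2 .\qedhere
\]
\end{proof}

\subsection{Analysis of a Single Step}

The rule \eqref{eq:rule} is unaffected by a scaling of the data, so we take $\sigma=2$ from now on. In this subsection, we fix a residual of the form given by Lemma~\ref{lem:res}. Thus $\sigma_{\min}(V)\ge1$, and the only randomness is the vector $g$ defining the norm $f$ of the current step.

Let $y=V\beta+z$ be the selected residual, with entries $\beta(i)$ of $\beta$, and let $u$ be a unit vector with $u^Ty=\|y\|$. The \emph{label} $p$ of the step is the first index maximizing $|\beta(i)|$, and its \emph{loss} is $\delta=1-|\beta(p)|$. We set
\[
\phi_i=f(v_i),\qquad\Phi=\max_i\phi_i,\qquad\Lambda=\max_jf(z_j),\qquad
\Gamma_i=(\Phi-\phi_i)+(\|v_i\|-|u^Tv_i|).
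\]
Since $f$ is a norm and every coordinate vector occurs among the $\beta_j$, we have
\begin{equation}\label{eq:max}
|f(y)-\Phi|\le\Lambda .
\end{equation}

\begin{lemma}\label{lem:det}
For $0<\theta\le1$, let $I_\theta=\{i:\Gamma_i\le\theta\}$. Then
\[
\sum_i|\beta(i)|\,\Gamma_i\le2\Lambda
\qquad\text{and}\qquad
1-\sum_{i\in I_\theta}|\beta(i)|\le\frac{2\Lambda}\theta .
\]
Every $i\in I_\theta$ satisfies $\phi_i\ge\Phi-\theta$ and $\sin\angle(u,v_i)\le\sqrt{2\theta}$. Moreover, $\delta\le16K\Lambda$.
\end{lemma}

\begin{proof}
We have $|u^Tv_i|+|g^Tv_i|/s=\Phi-\Gamma_i$. Hence
\[
\Phi-\Lambda\le f(y)=u^Ty+|g^Ty|/s\le\sum_i|\beta(i)|(\Phi-\Gamma_i)+\Lambda .
\]
This reads $(1-\|\beta\|_1)\Phi+\sum_i|\beta(i)|\Gamma_i\le2\Lambda$, which gives both inequalities because $\Phi\ge1\ge\theta$. The two terms of $\Gamma_i$ are nonnegative and $\|v_i\|\ge1$. So $i\in I_\theta$ implies $\phi_i\ge\Phi-\theta$ and $1-|\cos\angle(u,v_i)|\le\theta$.

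Now take $\theta=1/(8K)$. For $i\in I_\theta$, we have $\dist(v_i,\R u)^2\le2K\theta=1/4$. If $I_\theta$ had two elements, some combination of the two columns with a unit coefficient vector would be orthogonal to $u$. Its norm would be at most $1/\sqrt2$, contradicting $\sigma_{\min}(V)\ge1$. Hence $|I_\theta|\le1$ and $\delta\le2\Lambda/\theta=16K\Lambda$.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $o$ be a fixed unit vector, $U=e^{|g^To|/\sqrt r}(\Lambda+3\epsilon)$ and $t=1+2\ln r$. There is an absolute constant $C_0$ such that $(\E\Lambda^t)^{1/t}\le(\E U^t)^{1/t}\le C_0\epsilon$. Consequently, for all $x\ge3C_0\epsilon$ and every event $\mathcal T$,
\[
\Prob(\Lambda>x)\le\frac{C_0\epsilon}{r^2x},\qquad
\E[U\one_{\mathcal T}]\le C_0\epsilon\big(3\Prob(\mathcal T)+r^{-2}\big).
\]
\end{lemma}

\begin{proof}
The variable $Z=\max_j|g^Tz_j|/(3\epsilon)$ is a $1$-Lipschitz function of $g$. Its mean is at most $\min\{\sqrt m,\sqrt{2\ln(2n)}\}\le2s$. The Gaussian concentration inequality \cite{BLM13} gives $\Prob(Z>2s+x)\le e^{-x^2/2}$ for $x\ge0$. Since $t\le3s^2$, it follows that $(\E Z^{2t})^{1/2t}\le Cs$. We also have $\Lambda\le3\epsilon(1+Z/s)$ and
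\[
\big(\E e^{2t|g^To|/\sqrt r}\big)^{1/2t}\le\big(2e^{2t^2/r}\big)^{1/2t}\le C .
\]
The moment bound now follows from the Cauchy--Schwarz inequality. Since $3^{1-t}\le r^{-2}$, the first consequence is Markov's inequality, and the second is obtained by splitting at $U=3C_0\epsilon$.
\end{proof}

In the rest of this subsection, we fix
\[
\theta=\frac1{72s\sqrt r},\qquad\text{and assume that}\qquad24C_0\epsilon\le\theta .
\]
For $i\ne l$, let $\rho_{il}=\min_\pm\|v_i\pm v_l\|$. The difference $|g^Tv_i|-|g^Tv_l|$ is always one of the four Gaussian variables $\pm g^T(v_i\pm v_l)$. Therefore
\begin{equation}\label{eq:anti}
\Prob(|\phi_i-\phi_l|\le x)\le4xs/\rho_{il}\qquad\text{for all }x>0 .
\end{equation}
Let $\mathcal G$ be the event that $\Lambda\le\theta/8$ and that $|\phi_i-\phi_l|\ge\rho_{il}/(sr^4)$ for all $i\ne l$. By Lemma~\ref{lem:mom} and \eqref{eq:anti}, we have $\Prob(\mathcal G^c)\le3r^{-2}$. By Lemma~\ref{lem:det},
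\begin{equation}\label{eq:mass}
\sum_{i\in I_\theta}|\beta(i)|\ge\frac34\qquad\text{on }\mathcal G .
\end{equation}

Two distinct indices $i$ and $l$ are \emph{aligned} if $\sin\angle(v_i,v_l)\le2\sqrt{2\theta}$. The sine of the angle is a metric on lines, so any two elements of $I_\theta$ are aligned. They are \emph{neighbors} if they are aligned and $\rho_{il}\le r^2$. These relations do not depend on $g$. Let $\deg(i)$ be the number of neighbors of $i$.

\begin{lemma}\label{lem:step}
There is a random variable $R\ge0$ such that
\[
\delta\le\frac{2\Lambda}\theta+R\qquad\text{and}\qquad\E R\le Cs\epsilon\big(1+\E[\deg(p)\one_{\mathcal G}]\big).
\]
\end{lemma}

\begin{proof}
Let $I'$ be the set $I_\theta$ with one element of largest $\phi_i$ removed (or the empty set if $I_\theta$ is empty), and let $R=\sum_{i\in I'}|\beta(i)|$. The bound on $\delta$ follows from Lemma~\ref{lem:det}. To bound $\E R$, we may assume that $V$ has at least two columns. Let $\Phi_i=\max_{l\ne i}\phi_l$, and let $\mathcal T_i$ be the event that some $l$ aligned with $i$ satisfies
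\begin{equation}\label{eq:T}
\phi_l\ge\Phi_i-\theta\qquad\text{and}\qquad|\phi_i-\phi_l|\le2\theta .
\end{equation}

\emph{Reduction to near ties.} Fix $i$. Let $o$ be the unit vector in the range of $V$ that is orthogonal to all $v_l$ with $l\ne i$ and has $d_i=o^Tv_i>0$. Then $d_i\ge\sigma_{\min}(V)\ge1$. Let $U_i$ be the corresponding variable of Lemma~\ref{lem:mom}. We claim that
\begin{equation}\label{eq:int}
\E\big[|\beta(i)|\one_{i\in I'}\big]\le\frac{10}\theta\,\E[U_i\one_{\mathcal T_i}].
\end{equation}

Write $g=g^\perp+\zeta o$ and condition on $g^\perp$. Then $\Phi_i$ and all the $\phi_l$ with $l\ne i$ are constant, while
\[
\phi_i=\|v_i\|+|v_i^Tg^\perp+d_i\zeta|/s .
\]
We may assume that $i\in I'$ for some value of $\zeta$, since otherwise the left side of \eqref{eq:int} vanishes conditionally. The element $l$ removed from $I_\theta$ at that value is aligned with $i$ and satisfies $\Phi_i-\theta\le\phi_l\le\Phi_i$.

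Whenever $i\in I'$, we have $\Phi_i-\theta\le\phi_i\le\Phi_i$. The values of $\zeta$ satisfying these two inequalities form at most two intervals, each of length at most $\lambda=\theta s/d_i$. Let $A$ be one of them, and let $A'\supseteq A$ be an interval of length exactly $\lambda$. On $A'$, the value $\phi_i$ varies by at most $\theta$, so $\mathcal T_i$ holds throughout $A'$.

The winning score $\psi(\zeta)=f(y)$ is a maximum of finitely many convex piecewise linear functions of $\zeta$. Except at finitely many points, its derivative is that of the score of the selected column. Thus
\[
s|\psi'(\zeta)|=|o^Ty|\ge d_i|\beta(i)|-3\epsilon .
\]
Fix $\zeta'\in A'$. The function $\Lambda$ is $(3\epsilon/s)$-Lipschitz in $\zeta$, so $\Lambda\le\Lambda(\zeta')+3\epsilon$ on $A$. On $A$ we also have $\Phi=\Phi_i$. By \eqref{eq:max}, the convex function $\psi$ stays within $\Lambda(\zeta')+3\epsilon$ of this constant, so its total variation on $A$ is at most $4(\Lambda(\zeta')+3\epsilon)$. Since $\lambda\le s$, we obtain
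\[
\int_A|\beta(i)|\,d\zeta\le\frac{4s(\Lambda(\zeta')+3\epsilon)+3\epsilon\lambda}{d_i}\le\frac{5\lambda}\theta\big(\Lambda(\zeta')+3\epsilon\big).
\]
Let $\gamma$ be the standard Gaussian density. Since $\lambda\le1/\sqrt r$, we have $\gamma(\zeta)\le e^{|\zeta'|/\sqrt r}\gamma(\zeta')$ for $\zeta\in A$. Hence
\[
\int_A|\beta(i)|\gamma(\zeta)\,d\zeta\le\frac{5\lambda}\theta\,U_i(\zeta')\gamma(\zeta').
\]
Averaging over $\zeta'\in A'$, adding the two intervals and integrating over $g^\perp$ proves \eqref{eq:int}.

\emph{Probability of near ties.} By \eqref{eq:anti}, the pairs $(i,l)$ that are aligned but are not neighbors contribute at most $r^2\cdot8\theta s/r^2=8\theta s$ to $\sum_i\Prob(\mathcal T_i)$.

Let now $i$ and $l$ be neighbors, and let $\Phi_{il}$ be the largest of the other scores ($-\infty$ if there are none). Given $g^\perp$, the density of $\phi_i$ is at most $s$. So \eqref{eq:T} has probability at most
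\begin{equation}\label{eq:pair}
4\theta s\,\Prob(\phi_l\ge\Phi_{il}-\theta).
\end{equation}
Set $h=2\theta s=1/(36\sqrt r)$. We have $\gamma(\zeta)\le5\gamma(\zeta+h)$ for $\zeta\le1/h$, and $\Prob(\zeta>1/h)\le r^{-2}$. Therefore
\[
\Prob(\zeta\ge x)\le5\,\Prob(\zeta>x+h)+r^{-2}\qquad\text{for all }x .
\]
Decompose $g$ as above, with $l$ in place of $i$. The event $\phi_l\ge\Phi_{il}-\theta$ is a union of two half-lines in $\zeta$. Moving their endpoints by $h$ so as to shrink them gives open half-lines on which $\phi_l>\Phi_{il}+\theta$. Thus
\[
\Prob(\phi_l\ge\Phi_{il}-\theta)\le10\,\Prob(\phi_l>\Phi_{il}+\theta)+2r^{-2}.
\]
If $\phi_l>\Phi_{il}+\theta$, then $I_\theta\subseteq\{i,l\}$. If $\mathcal G$ also holds, \eqref{eq:mass} shows that one of these two indices has weight at least $3/8$ and that every other index has weight at most $1/4$. So $p\in\{i,l\}$, and
\[
\Prob(\phi_l\ge\Phi_{il}-\theta)\le10\,\Prob\big(\mathcal G,\ p\in\{i,l\}\big)+32r^{-2}.
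\]
Summing \eqref{eq:pair} over the ordered pairs of neighbors, we get
\[
\sum_i\Prob(\mathcal T_i)\le8\theta s+4\theta s\big(20\,\E[\deg(p)\one_{\mathcal G}]+32\big).
\]
By \eqref{eq:int} and Lemma~\ref{lem:mom}, $\E R\le\frac{10C_0\epsilon}\theta\big(3\sum_i\Prob(\mathcal T_i)+1/r\big)$. The result follows since $1/(\theta r)\le72s$.
\end{proof}

A single step may have $\deg(p)$ as large as $r-1$. The next lemma shows that the projection then shrinks all these neighbors.

\begin{lemma}\label{lem:shrink}
If $\mathcal G$ holds and $\delta\le1/4$, then every neighbor $i$ of $p$ satisfies
\[
\dist(v_i,\R y)\le\min\Big\{\frac{\|v_i\|}{2r^{1/4}},\ r^4\Big\}.
\]
\end{lemma}

\begin{proof}
We have $|\beta(p)|\ge3/4$ and $\|z\|\le\Lambda\le\theta/8$. So $y\ne0$, and $p\in I_\theta$ by \eqref{eq:mass}. Therefore $\sin\angle(v_i,y)\le3\sqrt{2\theta}\le r^{-1/4}/2$, which is the first bound.

On $\mathcal G$, we have $\rho_{lp}\le sr^4|\phi_l-\phi_p|\le sr^4(\Gamma_l+\theta)$ for $l\ne p$. In $y=V\beta+z$, replace each $v_l$ by the closer of $\pm v_p$. This gives $y=\chi v_p+y'$ with $|\chi|\ge3/4-1/4=1/2$ and, by Lemma~\ref{lem:det},
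\[
\|y'\|\le sr^4(2\Lambda+\theta)+\Lambda\le2sr^4\theta\le r^4/36 .
\]
Hence $\dist(v_p,\R y)\le r^4/18$, and $\dist(v_i,\R y)\le r^4/18+r^2\le r^4$.
\end{proof}

\subsection{Error Bound for Algorithm~\ref{alg}}

\begin{theorem}\label{th:up}
On every instance, Algorithm~\ref{alg} with the rule \eqref{eq:rule} satisfies
\[
\E\err\le C\,rs\kappa\epsilon .
\]
If $\epsilon\le c\,\sigma/(\sqrt r\,\kappa)$, it also satisfies $\E\err\le C\kappa^2\epsilon$.
\end{theorem}

\begin{proof}
Recall that $\sigma=2$, so $K=2\kappa$. For the first bound, we may assume that $\epsilon\le c/(rs)$ with $c$ small, since otherwise it follows from $\err\le2K+\epsilon$. For both bounds, we thus have $\sqrt r\,\epsilon\le\sigma/4$.

We define successful steps by induction. If the steps before step $k$ are successful, Lemma~\ref{lem:res} applies, so step $k$ has a new label $p_k$ and a loss $\delta_k$, with $1-H_{p_kj_k}\le2\delta_k$. We call step $k$ \emph{successful} if
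\[
\Delta_k=(\delta_1^2+\dots+\delta_k^2)^{1/2}\le1/16 .
\]
This ensures the hypothesis of Lemma~\ref{lem:res} for the next step. Let $T$ be the first unsuccessful step, or $T=r'$ if there is none. The event $k\le T$ depends only on $g_1,\dots,g_{k-1}$, so the lemmas above apply to step $k$ conditionally on the past. If all the steps are successful, the labels form a permutation and
\begin{equation}\label{eq:succ}
\err\le\epsilon+2K\max_k(1-H_{p_kj_k})\le\epsilon+4K\max_k\delta_k .
\end{equation}
Otherwise $\Delta_T>1/16$. In both cases, $\err\le\epsilon+32K\Delta_T$.

\emph{First bound.} Our assumption on $\epsilon$ gives $24C_0\epsilon\le\theta$. Say that a vertex \emph{collapses} at step $k$ if this step is successful, $\mathcal G_k$ holds, and the vertex is a neighbor of $p_k$. By Lemma~\ref{lem:shrink}, its residual has norm at most $r^4$ after its first collapse, and each further collapse divides this norm by at least $2r^{1/4}$. The norm never increases, and after a collapse it is still at least one by Lemma~\ref{lem:res}. So each vertex collapses at most $16$ times. Allowing for one unsuccessful step, we have in every run
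\[
\sum_{k\le T}\deg(p_k)\one_{\mathcal G_k}\le17r .
\]
By Lemmas~\ref{lem:mom} and~\ref{lem:step},
\[
\E\Delta_T\le\frac2\theta\Big(\E\sum_{k\le T}\Lambda_k^2\Big)^{1/2}+\E\sum_{k\le T}R_k
\le\frac{2\sqrt r\,C_0\epsilon}\theta+Cs\epsilon(r+17r)\le Crs\epsilon .
\]
This proves the first bound.

\emph{Second bound.} Let $x=1/(256K\sqrt r)$. The assumption on $\epsilon$ gives $x\ge3C_0\epsilon$. By Lemma~\ref{lem:det}, $\delta_k\le16K\Lambda_k$ for $k\le T$. Hence all the steps are successful if $\max_{k\le T}\Lambda_k\le x$. By Lemma~\ref{lem:mom},
\[
\Prob\Big(\max_{k\le T}\Lambda_k>x\Big)\le\frac{C_0\epsilon}{rx}\le CK\epsilon,
\qquad
\E\max_{k\le T}\Lambda_k\le r^{1/t}C_0\epsilon\le2C_0\epsilon .
\]
Using \eqref{eq:succ}, we conclude that $\E\err\le\epsilon+128C_0K^2\epsilon+2K\cdot CK\epsilon\le C\kappa^2\epsilon$.
\end{proof}

\section{Optimal Bounds and Comparison with Earlier Algorithms}\label{sec:comp}

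We can now state the main result. The constants hidden in $\Theta$ are absolute.

\begin{theorem}\label{th:main}
Let $r\ge3$, $m\ge\max\{r,4\}$ and $n\ge r^2$. Below, the infimum is over all rules satisfying Assumption~\ref{as:rule}, and the supremum is over all instances satisfying Assumption~\ref{as:inst}.
\begin{enumerate}
\item[(a)] If $\epsilon\le c\,\sigma/(\sqrt r\,\kappa)$, then $\ \inf\sup\E\err=\Theta\big(\kappa\epsilon\min\{\kappa,rs\}\big)$.
\item[(b)] If $\kappa\ge rs$ and $\epsilon\le K$, then $\ \inf\sup\E\err=\Theta\big(\min\{K,rs\kappa\epsilon\}\big)$.
\item[(c)] If $0<D\le c_0\min\{K,\kappa^2\epsilon\}$, then $\ \inf\sup\Prob(\err\ge D)=\Theta\big(\min\{1,rs\kappa\epsilon/D\}\big)$.
\end{enumerate}
The single rule \eqref{eq:rule} attains all three bounds.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{th:up}, the inequality $\err\le2K+\epsilon$ and Markov's inequality. The lower bound in (c) is Theorem~\ref{th:low}. Applying that theorem with $D=c_0\min\{K,\kappa^2\epsilon,rs\kappa\epsilon\}$ shows that every rule has
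\[
\sup\E\err\ge c\min\{K,\kappa^2\epsilon,rs\kappa\epsilon\}.
\]
In (a) we have $\kappa^2\epsilon\le K$, and in (b) we have $rs\kappa\epsilon\le\kappa^2\epsilon$.
\end{proof}

Up to a constant, the noise range in (a) contains that of \eqref{eq:GV}. In that range, randomness improves the order of the error exactly when $\kappa\gg rs$; see Table~\ref{tab}. Part (c) shows that the guarantee \eqref{eq:GV} sits at a sharp transition. An error above $81\kappa^2\epsilon$ can be excluded with certainty, whereas every rule makes an error $c_0\kappa^2\epsilon$ on some instance with probability $\Omega(\min\{1,rs/\kappa\})$.

\begin{table}[ht]
\centering
\caption{Worst-case error for small noise, with $s=\sqrt{\min\{m,\ln n\}}$.}\label{tab}
\smallskip
\begin{tabular}{|l|c|l|}
\hline
Selection function & Error & Source\\
\hline\hline
$\ell_p$-norm, fixed $p>2$ & $\Omega(\kappa^p\epsilon)$ & Remark~\ref{rem:lp}\\
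Euclidean norm (SPA) & $\Theta(\kappa^2\epsilon)$ & \cite{GV14,BG25}\\
Best deterministic continuous rule & exactly that of SPA & Theorem~\ref{th:det}\\
Best random rule (in expectation) & $\Theta(\kappa\epsilon\min\{\kappa,rs\})$ & Theorem~\ref{th:main}\\
Norm fitted to the whole matrix & $O(\kappa\epsilon)$ & \cite{GV15,GM15,BG25}\\
\hline
\end{tabular}
\end{table}

The bounds also separate the noise levels that can be tolerated. By Theorem~\ref{th:low}, every deterministic rule has worst-case error at least $c_0K$ as soon as $\epsilon\ge\sigma/\kappa$. The rule \eqref{eq:rule} stays below this error with probability $1-\eta$ whenever $\epsilon\le c\,\eta\sigma/(rs)$, for any $\kappa$. By (c), this level is optimal up to a constant when $\eta$ is small and $\kappa\ge Crs/\eta$. For comparison, the guarantee of \cite{GV15} for semidefinite preconditioning has a smaller error but requires $\epsilon=O(\sigma/r^{3/2})$. At constant confidence, that condition is the more restrictive one when $\ln n\ll r$.

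\section{Conclusion and Further Work}

We have determined how far the guarantee of Gillis and Vavasis can be improved by changing the selection function. Their preference for the Euclidean norm is exactly right among deterministic rules. Randomness replaces one factor $\kappa$ by $r\sqrt{\min\{m,\ln n\}}$, and can do no better.

Several questions are left open.
\begin{itemize}
\item Can the optimal error be reached with one random function, used at every step?
\item Do the lower bounds keep the same order when $W$ is required to be nonnegative?
\item What is the optimal expected error when $n<r^2$, or when $\kappa<rs$ and the noise exceeds $\sigma/(\sqrt r\,\kappa)$?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{MC01} M.C.U. Ara\'ujo, T.C.B. Saldanha, R.K.H. Galv\~ao, T. Yoneyama, H.C. Chame and V. Visani. The successive projections algorithm for variable selection in spectroscopic multicomponent analysis. \emph{Chemometrics and Intelligent Laboratory Systems} 57, 65--73, 2001.

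\bibitem{A13} S. Arora, R. Ge, Y. Halpern, D. Mimno, A. Moitra, D. Sontag, Y. Wu and M. Zhu. A practical algorithm for topic modeling with provable guarantees. \emph{ICML}, 2013.

\bibitem{BG25} G. Barbarino and N. Gillis. On the robustness of the successive projection algorithm. \emph{SIAM J. Matrix Anal. Appl.} 46(3), 2140--2170, 2025. Numbering as in arXiv:2411.16195.

\bibitem{BK20} C. Bhattacharyya and R. Kannan. Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz}(\mathrm{data}))$ time via subset smoothing. \emph{SODA}, 2020.

\bibitem{BKK23} C. Bhattacharyya, R. Kannan and A. Kumar. Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371, 2023.

\bibitem{B74} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 239--252, 1974.

\bibitem{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

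\bibitem{GM15} N. Gillis and W.-K. Ma. Enhancing pure-pixel identification performance via preconditioning. \emph{SIAM J. Imaging Sci.} 8(2), 2015.

\bibitem{GV14} N. Gillis and S.A. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 36(4), 698--714, 2014. Numbering as in arXiv:1208.1237.

\bibitem{GV15} N. Gillis and S.A. Vavasis. Semidefinite programming based preconditioning for more robust near-separable nonnegative matrix factorization. \emph{SIAM J. Optim.} 25(1), 2015.

\bibitem{NGK23} N. Nadisic, N. Gillis and C. Kervazo. Smoothed separable nonnegative matrix factorization. \emph{Linear Algebra Appl.}, 2023. arXiv:2110.05528.

\bibitem{ND05} J.M.P. Nascimento and J.M. Bioucas-Dias. Vertex component analysis: a fast algorithm to unmix hyperspectral data. \emph{IEEE Trans. Geosci. Remote Sens.} 43(4), 898--910, 2005.

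\bibitem{VNG22} O. Vu Thanh, N. Nadisic and N. Gillis. Randomized successive projection algorithm. \emph{GRETSI}, 2022.

\bibitem{Yao77} A.C. Yao. Probabilistic computations: toward a unified measure of complexity. \emph{FOCS}, 1977.

\end{thebibliography}

\end{document}
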